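\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\size}{size}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A polynomial iteration bound for the adaptive LP-Newton method with a moving center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive LP-Newton method of Okuno and Tanaka solves a second-order cone programming problem (SOCP) by projecting onto a polyhedral relaxation and adding the most violated inequality of each cone.
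We measure the violation relative to a running average of the iterates instead of the axis of the cone, and prove that the number of iterations then becomes polynomial.
Suppose that the optimal set is nonempty and compact and that an upper bound on the optimal value is given.
With cones of dimensions $n_1,\dots,n_p$ and one closed-form cut per cone and iteration, the average has residual and objective shortfall at most $\eps$ after $O(\sum_i n_i^2\log(C/\eps))$ iterations in exact arithmetic.
The data and the starting point enter only through $C$.
The result extends to semidefinite and symmetric cone programs with eigenvector cuts, and to all cones with a given logarithmically homogeneous self-concordant barrier.
Old cuts may be discarded, so the number of constraints in a subproblem need not grow with the accuracy.
Given a strictly feasible starting point, a polynomial bound also holds when each projection is replaced by an arbitrary optimal solution of the LP relaxation, as in Kelley's method.
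\end{abstract}

\section{Introduction}
\label{sect:intro}

We study the conic programming problem (CP)
\begin{equation}
\label{eq:CP}
\begin{array}{ll}
\text{maximize}& c^{\top}x\\
\text{subject to}& Ax=b,\\
& x=(x^1,\dots,x^p)\in\calK:=\calK_1\times\dots\times\calK_p,
\end{array}
\end{equation}
where $A\in\bbR^{m\times n}$, $n=\sum_i n_i$, and each $\calK_i\subseteq\bbR^{n_i}$ is a closed, convex, pointed cone with nonempty interior.
Second-order cones (SOCs) give the SOCP, and cones of positive semidefinite matrices give the semidefinite programming problem (SDP).
In terms of the dual cones $\calK_i^*$, the conic constraint is the semi-infinite linear system
\begin{equation}
\label{eq:SIP}
v^{\top}x^i\ge0\qquad(v\in\calK_i^*;\ i=1,\dots,p).
\end{equation}
Any finite part of~\eqref{eq:SIP} defines a linear programming (LP) relaxation of CP~\eqref{eq:CP}.

The classical way to use~\eqref{eq:SIP} is Kelley's method~\cite{Kel60}, which solves a relaxation, adds inequalities violated by its solution, and repeats.
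Its versions for SOCP and SDP are still being developed~\cite{BC20,Dai26,KM06,SDS26}.
Their convergence is usually proved by compactness or packing arguments, which give no polynomial bound.
In general, Kelley's method can need a number of iterations that is exponential in the dimension~\cite[Section~3.3.2]{Nes04}.

The LP-Newton method of Fujishige et al.~\cite{FHYZ09} and Kitahara et al.~\cite{KMS13} solves an LP by a sequence of projections and one-dimensional Newton steps.
For variants of it, the number of projections is weakly polynomial~\cite{KS19,LMS26}.
Silvestri and Reinelt~\cite{SR17} carried the method over to conic problems, at the price of projecting onto nonpolyhedral sets.
Okuno and Tanaka~\cite{OT19} avoided these projections by combining it with~\eqref{eq:SIP}.
An iteration of their adaptive LP-Newton (ALPN) method for SOCP consists of one projection onto a polyhedral cone, one Newton step, and one new cut for each SOC.
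They proved convergence when the optimal set is nonempty and compact, without a rate, and observed that SOCs of medium dimension use up many hyperplanes.
They later extended the method to more general cones~\cite{TO21}.

The purpose of the present work is to show that a method of this form can have a polynomial iteration bound.
The cut of~\cite{OT19} minimizes $v^{\top}x^i$ over $v\in\calK_i^*$ subject to $v_1=1$.
We replace this normalization by $v^{\top}z^i=1$, where the \emph{center} $z\in\interior\calK$ is a running average of the iterates.
The center is also the output.
Assume that the optimal set is nonempty and compact, that an upper bound on the optimal value is given, and that each $\calK_i$ has a given $\nu_i$-logarithmically homogeneous self-concordant barrier.
We prove that $O(N\log(2RG/\eps))$ iterations bring the residual and the objective shortfall of $z$ below $\eps$.
Here $G$ is the initial error, $R$ is the size of an initial level set, and $N$ is as follows.
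\begin{center}
\begin{tabular}{lll}
\toprule
cones $\calK_i$ & cuts per cone and iteration & $N$\\
\midrule
SOCs & one tangent hyperplane & $O(\sum_i n_i^2)$\\
SOCs & two tangent hyperplanes & $O(\sum_i n_i^{3/2})$\\
symmetric, of rank $r_i$ & $r_i$ eigenvector cuts & $O(\sum_i r_in_i^{3/2})$\\
general & one cut built from barrier gradients & $O(\sum_i\nu_in_i^2)$\\
\bottomrule
\end{tabular}
\end{center}
No strict complementarity, nondegeneracy, error bound or feasible starting point is needed, and ties may be broken arbitrarily.
It suffices to keep the cuts of the last $O(n)$ iterations, the initial cuts, and one aggregate cut per cone.
The bounds count subproblems solved in exact arithmetic. They concern the modified cut, and not the original cut of~\cite{OT19}.

Cutting along a segment from an interior point goes back to Veinott~\cite{Vei67}.
Moving that point toward the solution of the relaxation is the idea behind Wentges' smoothing~\cite{Wen97}, the in-out method of Ben-Ameur and Neto~\cite{BN07}, and Porumbel's projective cutting planes~\cite{Por20}.
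To our knowledge, no bound polynomial in the dimension and in $\log(1/\eps)$ was known for a method of this family on SOCP or SDP.
Section~\ref{sect:LP} gives one.

Polynomially many linear inequalities can be obtained in other ways.
The ellipsoid and volumetric methods~\cite{GLS88,Vai96} generate them at centers that are computed from a dense matrix, and make no use of the optimum of the relaxation.
For SOCP, our rule stores a single vector and costs $O(n)$ operations per iteration.
The approximation of Ben-Tal and Nemirovski~\cite{BTN01} treats SOCs with additional variables, but it has no analogue of polynomial size for the semidefinite cone~\cite{Faw21}.
For SDP, Ahmadi and Hall~\cite{AH17} rebuild a whole diagonally dominant approximation in a new basis in each round, and Roig-Solvas and Sznaier~\cite{RS22} make this scheme globally convergent by adding centering phases.

Our proof uses the barrier as a potential, following Karmarkar~\cite{Kar84}, and its gradient as an aggregate constraint, as in price-directive decomposition~\cite{GK96}.
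That constraint alone says only that the iterate is not an ascent direction of the barrier.
The new ingredient is Lemma~\ref{lem:key}: because the recent cuts are also satisfied, the iterates are on average descent directions of slope $\Omega(1/n_i)$.
We prove it by a trace and determinant argument of the kind used for quasi-Newton updates~\cite{BN89}.
The treatment of the Newton steps adapts Radzik's observation that either the value or the slope must drop~\cite{Rad92}.

The paper is organized as follows.
Section~\ref{sect:primal} describes the algorithm, and Section~\ref{sect:conv} proves the iteration bound.
Section~\ref{sect:dual} treats the dual problem.
Section~\ref{sect:LP} replaces the projections by LPs.

\section{Primal algorithm}
\label{sect:primal}

Let $\theta^*$ be the optimal value of CP~\eqref{eq:CP}.
For $\gamma\in\bbR$ and finite sets $E^i\subseteq\calK_i^*$, we write
\[
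\bar A:=\begin{pmatrix}c^{\top}\\A\end{pmatrix},\qquad
w(\gamma):=\begin{pmatrix}\gamma\\b\end{pmatrix},\qquad
\calK_E:=\{x: v^{\top}x^i\ge0\ (v\in E^i;\ i=1,\dots,p)\}\supseteq\calK .
\]
We call $z$ an \emph{$\eps$-solution} if
\[
z\in\calK,\qquad \|Az-b\|\le\eps,\qquad c^{\top}z\ge\theta^*-\eps .
\]
Superscripts denote blocks, and $\log$ is the natural logarithm.

\subsection{Barriers and cuts}

Each $\calK_i$ is equipped with a self-concordant barrier $F_i$ such that $F_i(ts)=F_i(s)-\nu_i\log t$ for $t>0$.
For $s\in\interior\calK_i$, put
\[
g_i(s):=-\nabla F_i(s),\qquad \|x\|_s:=(x^{\top}\nabla^2F_i(s)x)^{1/2}.
\]
We omit the index $i$ from $F_i$ and $g_i$ when one block is fixed.
The following facts are standard~\cite[Chapter~2]{NN94}.
We have $\nu_i\ge1$ and $g(s)^{\top}s=\nu_i$, the function $\|\cdot\|_s$ is a norm, and
\begin{equation}
\label{eq:rec}
\|x\|_s\le g(s)^{\top}x\qquad(x\in\calK_i).
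\end{equation}
If $\delta:=\|u\|_s<1$, then $s+u\in\interior\calK_i$ and
\begin{equation}
\label{eq:sc}
(1-\delta)\|x\|_s\le\|x\|_{s+u}\le(1-\delta)^{-1}\|x\|_s\qquad(x\in\bbR^{n_i}).
\end{equation}

For such $s$ and $u$, set
\begin{equation}
\label{eq:defs}
\beta:=\frac{\delta}{1-\delta},\qquad h:=g(s)-g(s+u),\qquad v^{\pm}(s,u):=\beta g(s)\pm h .
\end{equation}
Since $h=\int_0^1\nabla^2F(s+tu)u\,dt$, integration of~\eqref{eq:sc} gives
\begin{equation}
\label{eq:h}
|h^{\top}x|\le\beta\|x\|_s\quad(x\in\bbR^{n_i}),\qquad h^{\top}u\ge(1-\delta)\delta^2 .
\end{equation}
A second integration gives
\begin{equation}
\label{eq:descent}
F(s)-F(s+u)\ge g(s)^{\top}u-\frac{\delta^2}{2(1-\delta)} .
\end{equation}
By~\eqref{eq:rec} and~\eqref{eq:h}, the vectors $g(s)$ and $v^{\pm}(s,u)$ lie in $\calK_i^*$.

\begin{definition}
A finite set $C\subseteq\calK_i^*$ is a \emph{cut set} at $(s,u)$ if $v^-(s,u)\in\cone(C\cup\{g(s)\})$.
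It is \emph{two-sided} if this cone also contains $v^+(s,u)$.
\end{definition}

For every cone, $\{v^-\}$ is a cut set and $\{v^-,v^+\}$ is a two-sided one.
For symmetric cones, supporting hyperplanes can be used instead.

Let $\calK_i$ be the cone of squares of a Euclidean Jordan algebra of rank $r$ with quadratic representation $P$~\cite{FK94}.
Take $F=-\log\det$, so that $\nu_i=r$.
Given $z\in\interior\calK_i$ and $x$, write $P(z)^{-1/2}x=\sum_{j=1}^r\lambda_jf_j$, where $\lambda_1\le\dots\le\lambda_r$ and $f_1,\dots,f_r$ is a Jordan frame.
The \emph{eigenvector cuts} $v_1,\dots,v_r\in\calK_i^*$ are defined by
\[
v_j^{\top}x'=\tr\bigl(f_j\circ P(z)^{-1/2}x'\bigr)\qquad(x'\in\bbR^{n_i}).
\]
They satisfy $v_j^{\top}z=1$ and $v_j^{\top}x=\lambda_j$.
As $x-\lambda_1z\in\calK_i$, the first of them solves
\begin{equation}
\label{eq:cut}
\text{minimize}\quad v^{\top}x\qquad\text{subject to}\quad v\in\calK_i^*,\ v^{\top}z=1,
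\end{equation}
and it cuts off $x$ whenever $x\notin\calK_i$.

\begin{proposition}
\label{prop:sym}
Let $\alpha>0$ and $\alpha\|x\|_z<1$.
Then $\{v_1,\dots,v_{r-1}\}$ is a cut set at $(z,\alpha x)$, and $\{v_1,\dots,v_r\}$ is a two-sided one.
\end{proposition}

\begin{proof}
We have $\|x\|_z^2=\sum_j\lambda_j^2$ and $g(z+tx)=\sum_j(1+t\lambda_j)^{-1}v_j$ for $0\le t\le\alpha$.
Hence $g(z)=\sum_jv_j$ and $h=\sum_jt_jv_j$, where $t_j:=\alpha\lambda_j/(1+\alpha\lambda_j)$.
From $|\alpha\lambda_j|\le\delta$ we get $-\beta\le t_1\le\dots\le t_r\le\beta$.
Thus all coefficients are nonnegative in
\[
v^-=(\beta-t_r)g(z)+\sum_{j<r}(t_r-t_j)v_j,\qquad v^+=\sum_j(\beta+t_j)v_j .\qedhere
\]
\end{proof}

For the semidefinite cone, $v_j=q_jq_j^{\top}$, where the $q_j$ are $Z$-orthonormal solutions of $Xq_j=\lambda_jZq_j$.

For the SOC $\{(x_1,\bar x):x_1\ge\|\bar x\|\}$ of dimension at least two, the rank is two, so \emph{the single cut~\eqref{eq:cut} is a cut set}.
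Let $J:=\mathrm{diag}(1,-1,\dots,-1)$.
Then $\lambda_1\le\lambda_2$ are the roots of $(x-\lambda z)^{\top}J(x-\lambda z)=0$, and up to positive factors
\begin{equation}
\label{eq:soc}
v_1=J(x-\lambda_1z),\qquad v_2=J(\lambda_2z-x).
\end{equation}
If $\lambda_1=\lambda_2$, or if the cone is a half-line, then $v^{\pm}$ are nonnegative multiples of $g(z)$ and no cut is needed.
For $z=(1,0,\dots,0)$, formula~\eqref{eq:soc} gives $v_1=(\|\bar x\|,-\bar x)$, which is the cut of~\cite{OT19}.

\subsection{Description of the algorithm}

The method is stated as Algorithm~\ref{alg:main}.
Its parameters are $d_i:=n_i$ and $D:=\sum_id_i$; smaller values of $d_i$ will be used in Section~\ref{sect:LP}.
We read $1/0$ as $+\infty$.

\begin{algorithm}[ht]
\caption{ALPN method with a moving center}
\label{alg:main}
Choose $z_0\in\interior\calK$, $\gamma_0\ge\theta^*$, and finite sets $E_0^i\subseteq\calK_i^*$ containing $g_i(z_0^i)$.
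Set $\xi_0:=\|\bar Az_0-w(\gamma_0)\|$.
For $k=0,1,\dots$, do the following.
\begin{enumerate}
\item \emph{Projection.} Let $x_k$ be any minimizer of $\|\bar Ax-w(\gamma_k)\|$ over $\calK_{E_k}$, and let $\rho_k$ be the minimum.
\item \emph{Newton step.} Set $\gamma_{k+1}:=\gamma_k-\rho_k^2/(\gamma_k-c^{\top}x_k)$ if $\rho_k>0$, and $\gamma_{k+1}:=\gamma_k$ otherwise.
\item \emph{Center.} Set
\[
\alpha_k:=\min\Bigl\{1,\ \min_i\frac{1}{50d_i\|x_k^i\|_{z_k^i}}\Bigr\},\qquad
z_{k+1}:=\frac{z_k+\alpha_kx_k}{1+\alpha_k},\qquad
\xi_{k+1}:=\frac{\xi_k+\alpha_k\rho_k}{1+\alpha_k}.
\]
\item \emph{Cuts.} For every $i$, obtain $E_{k+1}^i$ by adding to $E_k^i$ a cut set at $(z_k^i,\alpha_kx_k^i)$.
\item \emph{Purge (optional).} If at least $200D$ iterations have been performed since the start or the last purge, one may reset $E_{k+1}^i:=E_0^i\cup\{g_i(z_{k+1}^i)\}$ for all $i$.
\end{enumerate}
\end{algorithm}

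Steps~1 and~2 are those of~\cite{OT19}, and Step~1 is a convex quadratic program.
The choice of $\alpha_k$ keeps $z_k$ in $\interior\calK$.
We shall see that $z_k$ is a $\xi_k$-solution, so one may stop when $\xi_k\le\eps$.
In the analysis we let the algorithm run forever.
For an SOCP with the cut~\eqref{eq:cut}, purging whenever allowed keeps the number of hyperplanes at most $\sum_i|E_0^i|+(200n+1)p$.

\section{Convergence analysis}
\label{sect:conv}

We make the same assumption as in~\cite{OT19}.

\begin{assumption}
\label{H1}
The set of optimal solutions of CP~\eqref{eq:CP} is nonempty and compact.
\end{assumption}

Put $\mu_i:=(25d_i)^{-1/2}$ if all cut sets used in block $i$ are two-sided, and $\mu_i:=(25d_i)^{-1}$ otherwise.
Define
\begin{equation}
\label{eq:N}
N:=750\sum_{i=1}^p\frac{\nu_id_i}{\mu_i},\qquad
\Lambda_k:=\prod_{j<k}(1+\alpha_j),\qquad
\size(z):=\max_i\frac{g_i(z_0^i)^{\top}z^i}{\nu_i}.
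\end{equation}
For SOCs with $z_0^i=(1,0,\dots,0)$, the size of $z$ is the largest first coordinate of a block.
The center $z_k$ is a convex combination of $z_0,x_0,\dots,x_{k-1}$ in which $z_0$ has weight $1/\Lambda_k$.
We show first that $\Lambda_k$ grows geometrically, and then that $\xi_k$ decays like a power of $\Lambda_k$.

We begin with the main lemma, which concerns a single block.
It says that a path whose steps obey the earlier cuts must descend the barrier in proportion to its length.

\begin{lemma}
\label{lem:key}
Let $u_0,\dots,u_{M-1}$ lie in a subspace $U\subseteq\bbR^{n_i}$ of dimension $d\ge1$.
Let $s_0\in\interior\calK_i$ and $s_{k+1}=s_k+u_k$, and suppose that $\delta_k:=\|u_k\|_{s_k}\le1/(50d)$ for all $k$.
Assume that
\begin{equation}
\label{eq:obey}
g(s_0)^{\top}u_l\ge0\quad(0\le l<M),\qquad v^-(s_k,u_k)^{\top}u_l\ge0\quad(0\le k<l<M).
\end{equation}
Then, with $\mu=(25d)^{-1}$,
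\begin{equation}
\label{eq:key}
F(s_0)-F(s_M)\ge\frac{\mu}{5}\Bigl(\sum_{k<M}\delta_k-2\Bigr).
\end{equation}
If also $v^+(s_k,u_k)^{\top}u_l\ge0$ for all $k<l$, then~\eqref{eq:key} holds with $\mu=(25d)^{-1/2}$.
\end{lemma}

\begin{proof}
We refer to the two assertions as the one-sided and the two-sided case.
Steps with $u_k=0$ can be deleted.
Let $\beta_k$ and $h_k$ be given by~\eqref{eq:defs} at $(s_k,u_k)$, and write $\|\cdot\|_k:=\|\cdot\|_{s_k}$ and $\eta:=1/(25d)$.
We restrict all linear and quadratic forms to $U$ and express them in a fixed basis of $U$.
Then $\nabla^2F(s_k)$ becomes a positive definite $d\times d$ matrix $H_k$.
As $\delta_k\le\beta_k<1$, we obtain from~\eqref{eq:sc} and~\eqref{eq:h} that
\begin{equation}
\label{eq:H}
(1-\beta_k)^2H_k\preceq H_{k+1}\preceq(1-\beta_k)^{-2}H_k,\qquad h_k^{\top}H_k^{-1}h_k\le\beta_k^2 .
\end{equation}
Define positive definite matrices by
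\[
Q_0:=\eta H_0,\qquad Q_{k+1}:=(1-\beta_k)^3\bigl(Q_k+\beta_k^{-1}h_kh_k^{\top}\bigr).
\]

\emph{(a) The cuts bound $Q_l$ in the direction $u_l$.}
Fix $l$, and put $x:=u_l$ and $a_k:=g(s_k)^{\top}x$, so that $h_k^{\top}x=a_k-a_{k+1}$.
By~\eqref{eq:obey},
\begin{equation}
\label{eq:a}
a_0\ge0,\qquad a_{k+1}\ge(1-\beta_k)a_k\ge0\quad(k<l).
\end{equation}
We claim that, for $k\le l$,
\begin{equation}
\label{eq:inv}
x^{\top}Q_kx\le\eta\|x\|_k^2+
\begin{cases}
a_k\|x\|_k&\text{in the one-sided case,}\\
a_k^2&\text{in the two-sided case.}
\end{cases}
\end{equation}
This is clear for $k=0$.
Suppose that it holds for some $k<l$, and recall that $(1-\beta_k)\|x\|_k\le\|x\|_{k+1}$.

In the one-sided case, \eqref{eq:h} gives $\beta_k^{-1}(h_k^{\top}x)^2\le|a_k-a_{k+1}|\,\|x\|_k$.
Hence
\[
x^{\top}Q_{k+1}x\le\eta\|x\|_{k+1}^2+(1-\beta_k)^2\bigl(a_k+|a_k-a_{k+1}|\bigr)\|x\|_{k+1}.
\]
If $a_{k+1}\ge a_k$, then $a_k+|a_k-a_{k+1}|=a_{k+1}$.
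Otherwise this sum is at most $(1+\beta_k)a_k$ by~\eqref{eq:a}, and $(1-\beta_k)^2(1+\beta_k)a_k\le(1-\beta_k)a_k\le a_{k+1}$.

In the two-sided case, $|h_k^{\top}x|\le\beta_ka_k$.
Hence
\[
x^{\top}Q_{k+1}x\le\eta\|x\|_{k+1}^2+(1-\beta_k)^3(1+\beta_k)a_k^2\le\eta\|x\|_{k+1}^2+a_{k+1}^2 .
\]
This proves~\eqref{eq:inv}.

Put $\tau_l:=g(s_l)^{\top}u_l$, which is nonnegative by~\eqref{eq:a}.
Call step $l$ \emph{flat} if $\tau_l\le\mu\delta_l$.
Since $\mu=\eta$ in the first case and $\mu^2=\eta$ in the second, \eqref{eq:inv} with $k=l$ gives
\begin{equation}
\label{eq:flat}
u_l^{\top}Q_lu_l\le2\eta\delta_l^2\qquad\text{for every flat step }l.
\end{equation}

\emph{(b) The trace stays bounded.}
We have $\tr(H_0^{-1}Q_0)=1/25$, and by~\eqref{eq:H},
\[
\tr(H_{k+1}^{-1}Q_{k+1})\le(1-\beta_k)\bigl(\tr(H_k^{-1}Q_k)+\beta_k\bigr).
\]
Thus $\tr(H_k^{-1}Q_k)\le1$ for all $k$.
For $\Psi_k:=\log\det(H_k^{-1}Q_k)$, the inequality of arithmetic and geometric means yields
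\begin{equation}
\label{eq:total}
\Psi_M-\Psi_0\le d\log(1/d)-d\log\eta=d\log25\le3.3\,d .
\end{equation}

\emph{(c) Flat steps increase the determinant.}
Put $\ell_k:=\beta_k^{-1}h_k^{\top}Q_k^{-1}h_k\ge0$.
By~\eqref{eq:H} and the determinant formula for a rank-one update,
\[
\Psi_{k+1}-\Psi_k\ge\log(1+\ell_k)+5d\log(1-\beta_k)\ge\log(1+\ell_k)-5.3\,d\delta_k .
\]
Here we used $-\log(1-\beta_k)\le\delta_k/(1-2\delta_k)$ and $\delta_k\le1/50$.
If step $k$ is flat, the Cauchy--Schwarz inequality, \eqref{eq:h} and~\eqref{eq:flat} give
\[
\ell_k\ge\frac{(h_k^{\top}u_k)^2}{\beta_k\,u_k^{\top}Q_ku_k}\ge\frac{(1-\delta_k)^3\delta_k}{2\eta}\ge11.7\,d\delta_k .
\]
The right-hand side is at most $0.234$, and $\log(1+t)\ge t(1-t/2)$ for $t\ge0$.
Hence $\log(1+\ell_k)\ge10\,d\delta_k$ for flat steps.

Let $L:=\sum_k\delta_k$, and let $L'$ be the part of this sum that comes from flat steps.
Summing over $k$ and using~\eqref{eq:total}, we find $10L'\le5.3L+3.3$.

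\emph{(d) Descent.}
It follows that
\[
\sum_k\tau_k\ge\mu(L-L')\ge\mu(0.47L-0.33).
\]
Also $\delta_k\le\eta/2\le\mu/2$, so $\delta_k^2/(2(1-\delta_k))\le0.26\,\mu\delta_k$.
Summing~\eqref{eq:descent}, we obtain
\[
F(s_0)-F(s_M)\ge\mu(0.21L-0.33)\ge\mu(L-2)/5 .\qedhere
\]
\end{proof}

The next proposition does not depend on how the points $x_k$ are chosen.

\begin{proposition}
\label{prop:growth}
Let the centers and cuts be generated by Steps~3--5 from arbitrary points $x_j\in\calK_{E_j}$ whose $i$-th blocks lie in a fixed subspace of dimension $d_i$, for each $i$.
If $R\ge1$ and $\size(z_k)\le R$, then
\[
k\le N\log(2R\Lambda_k).
\]
\end{proposition}

\begin{proof}
Put $s_j:=\Lambda_jz_j$ and $u_j:=\Lambda_j\alpha_jx_j$, so that $s_{j+1}=s_j+u_j$.
By homogeneity,
\[
\delta_j^i:=\|u_j^i\|_{s_j^i}=\alpha_j\|x_j^i\|_{z_j^i}\le\frac1{50d_i},
\]
and the cut sets at $(z_j^i,\alpha_jx_j^i)$ are the same as those at $(s_j^i,u_j^i)$.

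The purges split the iterations $0,\dots,k-1$ into at most $1+k/(200D)$ runs.
At the first iteration $j$ of a run, $g_i(s_j^i)\in\cone E_j^i$.
In the notation~\eqref{eq:defs},
\[
g(s+u)=(1-\beta)g(s)+v^-(s,u).
\]
By induction, for every iteration $l$ of the run, $\cone E_l^i$ contains $g_i(s_j^i)$ for all $j\le l$ in the run and $v^-(s_j^i,u_j^i)$ for all $j<l$ in the run.
With two-sided cut sets, it also contains the corresponding vectors $v^+$.
Since $x_l\in\calK_{E_l}$, Lemma~\ref{lem:key} applies to every block in every run.

Multiply~\eqref{eq:key} by $\kappa_i:=250d_i/\mu_i$ and sum over the blocks and the runs:
\begin{equation}
\label{eq:sum}
\sum_i\kappa_i\bigl(F_i(s_0^i)-F_i(s_k^i)\bigr)\ge\sum_{j<k}\sum_i50d_i\delta_j^i-100D-\frac k2 .
\end{equation}
If $\alpha_j<1$, then $50d_i\delta_j^i=1$ for some $i$.
If $\alpha_j=1$, then $\Lambda_{j+1}=2\Lambda_j$.
The double sum is therefore at least $k-\log_2\Lambda_k$.

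To bound the left-hand side, put $t:=\nu_i/(g_i(s_0^i)^{\top}s_k^i)$, so that $t\ge1/(R\Lambda_k)$.
Then $g_i(s_0^i)^{\top}(ts_k^i-s_0^i)=0$, and convexity gives $F_i(ts_k^i)\ge F_i(s_0^i)$.
By homogeneity, $F_i(s_0^i)-F_i(s_k^i)\le\nu_i\log(R\Lambda_k)$.
As $\sum_i\kappa_i\nu_i=N/3$, inequality~\eqref{eq:sum} yields
\[
k\le\tfrac23N\log(R\Lambda_k)+2\log_2\Lambda_k+200D .
\]
Since $N\ge3750D$, the last two terms are at most $\frac13N\log(R\Lambda_k)$ and $N\log2$, respectively.
\end{proof}

We now turn to the Newton steps.
Let
\[
\phi(\gamma):=\inf_{x\in\calK}\|\bar Ax-w(\gamma)\|.
\]
Under Assumption~\ref{H1}, $\phi$ is convex and nonnegative and $\phi(\theta^*)=0$, so $\phi$ is nondecreasing on $[\theta^*,\infty)$.
Put $\sigma_k:=(\gamma_k-c^{\top}x_k)/\rho_k$ if $\rho_k>0$, and $\sigma_k:=0$ otherwise.
Define also
\[
\bar\gamma_0:=\gamma_0,\qquad \bar\gamma_{k+1}:=\frac{\bar\gamma_k+\alpha_k\gamma_k}{1+\alpha_k},\qquad G:=\max\{\xi_0,\gamma_0-\theta^*\}.
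\]

\begin{lemma}
\label{lem:basic}
Under Assumption~\ref{H1}, Algorithm~\ref{alg:main} is well defined, and the following hold for all $k$.
\begin{enumerate}
\item[(i)] $\rho_k+\sigma_k(\gamma-\gamma_k)\le\phi(\gamma)$ for all $\gamma\in\bbR$.
\item[(ii)] $0\le\sigma_k\le1$, $\theta^*\le\gamma_{k+1}\le\gamma_k$, and $\rho_k=\sigma_k(\gamma_k-\gamma_{k+1})$.
\item[(iii)] $\bar\gamma_k\ge\gamma_k$ and $\|\bar Az_k-w(\bar\gamma_k)\|\le\xi_k$. In particular, $z_k$ is a $\xi_k$-solution.
\item[(iv)] $\rho_k\le\phi(\gamma_k)\le\xi_k$ and $\xi_{k+1}\le\xi_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cone $\bar A\calK_{E_k}$ is polyhedral, so $x_k$ exists.
The residual $r_k:=w(\gamma_k)-\bar Ax_k$ of the projection satisfies
\begin{equation}
\label{eq:proj}
r_k^{\top}\bar Ax\le0\quad(x\in\calK_{E_k}),\qquad r_k^{\top}w(\gamma_k)=\rho_k^2 .
\end{equation}
Assume inductively that $\gamma_k\ge\theta^*$.
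If $\rho_k=0$, then (i) and (ii) are trivial.
Otherwise, for $x\in\calK\subseteq\calK_{E_k}$,
\[
\|w(\gamma)-\bar Ax\|\ge r_k^{\top}w(\gamma)/\rho_k=\rho_k+\sigma_k(\gamma-\gamma_k),
\]
which is (i).
Taking $\gamma=\theta^*$ gives $\sigma_k(\gamma_k-\theta^*)\ge\rho_k>0$.
Hence $\sigma_k>0$ and $\gamma_{k+1}=\gamma_k-\rho_k/\sigma_k\ge\theta^*$.
Also $\sigma_k\le1$, as it is a coordinate of a unit vector. This proves (ii).

Assertion (iii) follows by induction from the triangle inequality.
By (i), (iii) and the monotonicity of $\phi$, we have $\rho_k\le\phi(\gamma_k)\le\phi(\bar\gamma_k)\le\xi_k$.
This gives (iv), because $\xi_{k+1}$ is a convex combination of $\xi_k$ and $\rho_k$.
\end{proof}

\begin{lemma}
\label{lem:newton}
Under Assumption~\ref{H1}, if $\xi_k>0$, then $\log\Lambda_k\le5+17\log(G/\xi_k)$.
\end{lemma}

\begin{proof}
Let $k_0:=0$, and let $k_{j+1}$ be the first index, if any, with $\log\Lambda_{k_{j+1}}\ge\log\Lambda_{k_j}+5$.
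The iterations $k_j,\dots,k_{j+1}-1$ form \emph{stage} $j$.
Let $S$ be the largest $j$ with $k_j\le k$.
Since $\alpha_l\le1$ for all $l$,
\begin{equation}
\label{eq:stages}
\log\Lambda_k\le5+(5+\log2)S .
\end{equation}

We label the stages $0,\dots,S-1$ in order as long or short.
Suppose that $a$ long stages precede stage $j$, and put $\Delta:=\gamma_{k_j}-\gamma_{k_{j+1}}\le G$.
Stage $j$ is \emph{long} if $2^{-a}\Delta>2\xi_{k_j}$, and \emph{short} otherwise.

We claim that $\sigma_l\le2^{-a}$ for all $l\ge k_j$.
This holds for $j=0$ and is trivially preserved by a short stage.
If stage $j$ is long and $l\ge k_{j+1}$, then Lemma~\ref{lem:basic} gives
\[
\sigma_l\Delta\le\rho_l+\sigma_l(\gamma_{k_j}-\gamma_l)\le\phi(\gamma_{k_j})\le\xi_{k_j}<2^{-a-1}\Delta ,
\]
which proves the claim.

A long stage requires $2^{a+1}<\Delta/\xi_{k_j}\le G/\xi_k$.
Hence there are at most $\log_2(G/\xi_k)$ long stages.

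Now let stage $j$ be short, and let $l$ range over its iterations.
By the claim and Lemma~\ref{lem:basic}(ii), $\sum_l\rho_l\le2^{-a}\Delta\le2\xi_{k_j}$.
Moreover, $\sum_l\alpha_l\ge\sum_l\log(1+\alpha_l)\ge5$, and
\[
\xi_l-\xi_{l+1}=\alpha_l(\xi_{l+1}-\rho_l)\ge\alpha_l\xi_{k_{j+1}}-\rho_l .
\]
Summation gives $\xi_{k_j}-\xi_{k_{j+1}}\ge5\xi_{k_{j+1}}-2\xi_{k_j}$, that is, $\xi_{k_{j+1}}\le\xi_{k_j}/2$.
Hence there are also at most $\log_2(G/\xi_k)$ short stages.

Thus $S\le2\log_2(G/\xi_k)$.
The result follows from~\eqref{eq:stages}, since $2(5+\log2)/\log2<17$.
\end{proof}

The set of $\xi_0$-solutions is closed and convex, and its recession cone is $\{u\in\calK:Au=0,\ c^{\top}u\ge0\}$.
Under Assumption~\ref{H1}, this cone is $\{0\}$.
The set is therefore compact, and it contains $z_0$, so
\[
R:=\max\{\size(z): z\text{ is a }\xi_0\text{-solution}\}
\]
is finite and at least one.

\begin{theorem}
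\label{thm:main}
Suppose that Assumption~\ref{H1} holds, and let $0<\eps\le G$.
In Algorithm~\ref{alg:main}, we have $\xi_k\le\eps$, and $z_k$ is an $\eps$-solution, for all
\[
k\ge T(\eps):=N\bigl(\log(2R)+5+17\log(G/\eps)\bigr).
\]
Here $N\le18750\sum_i\nu_in_i^2$, and $N=3750\sum_i\nu_in_i^{3/2}$ if all cut sets are two-sided.
In particular, for an SOCP with the single cut~\eqref{eq:cut} for each cone, $O(\sum_in_i^2\log(2RG/\eps))$ iterations suffice.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}, $z_k$ is a $\xi_k$-solution and $\xi_k\le\xi_0$, so $\size(z_k)\le R$.
If $\xi_k>\eps$, then Proposition~\ref{prop:growth} and Lemma~\ref{lem:newton} give $k\le N\log(2R\Lambda_k)<T(\eps)$.
The values of $N$ come from~\eqref{eq:N}, and the last assertion from Proposition~\ref{prop:sym}.
\end{proof}

When the optimal solution is unique, the points $x_k$ themselves come close to it.

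\begin{corollary}
Suppose that CP~\eqref{eq:CP} has a unique optimal solution $x^*$.
Let $0<\eps\le G$, and let $\omega(\eps)$ be the largest distance from an $\eps$-solution to $x^*$.
Then $\|x_k-x^*\|\le(4N+1)\omega(\eps)$ for some $k\le3T(\eps)$.
\end{corollary}

\begin{proof}
Define $\Lambda^*$ by $\log\Lambda^*=5+17\log(G/\eps)$.
By Proposition~\ref{prop:growth}, there is a first index $k'$ with $\Lambda_{k'}\ge\Lambda^*$, and $\Lambda_{k'}\le2\Lambda^*$.
By Lemma~\ref{lem:newton}, $z_k$ is an $\eps$-solution for all $k\ge k'$.

If $k\ge k'$ and $\alpha_j<1/(2N)$ for $k'\le j<k$, then Proposition~\ref{prop:growth} gives $k\le N\log(4R\Lambda^*)+k/2$, and so $k\le3T(\eps)$.
Hence there is a first $k\ge k'$ with $\alpha_k\ge1/(2N)$, and it is at most $3T(\eps)$.
For this $k$, the identity $x_k=z_{k+1}+(z_{k+1}-z_k)/\alpha_k$ gives the result.
\end{proof}

\begin{remark}
Without uniqueness, and with arbitrary tie-breaking, no choice of polynomially many cuts can force $x_k$ to be nearly feasible.
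Take one SOC in $\bbR^n$, $c=0$, and the single equation $x_1=1$.
A valid cut removes at most a fraction $\exp(-(n-1)/8)$ of the sphere $\|\bar x\|=2$, by the standard estimate for spherical caps~\cite[Lemma~2.2]{Bal97}.
Every remaining point of that sphere is a minimizer in Step~1.
This is why the algorithm returns $z_k$.
\end{remark}

\section{Dual algorithm}
\label{sect:dual}

\subsection{Description of the algorithm}

The dual of CP~\eqref{eq:CP} is
\begin{equation}
\label{eq:dual}
\begin{array}{ll}
\text{minimize}& b^{\top}y\\
\text{subject to}& A^{\top}y-c\in\calK^* .
\end{array}
\end{equation}
As in~\cite{OT19}, dual points are read off from the projections.
Let $l$ be the last iteration before $k$ with $\rho_l>0$, and set
\[
y_k:=\frac{Ax_l-b}{\gamma_l-c^{\top}x_l}.
\]
Such an iteration exists exactly when $\gamma_k<\gamma_0$.

\begin{proposition}
\label{prop:dual}
Under Assumption~\ref{H1}, if $\gamma_k<\gamma_0$, then $y_k$ is feasible for~\eqref{eq:dual} and $b^{\top}y_k=\gamma_k$.
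\end{proposition}

\begin{proof}
We have $r_l=(\gamma_l-c^{\top}x_l)(1,-y_k)$, and the scalar factor is positive.
The first relation in~\eqref{eq:proj} gives $(A^{\top}y_k-c)^{\top}x\ge0$ for all $x\in\calK$.
The second gives $b^{\top}y_k=\gamma_l-\rho_l^2/(\gamma_l-c^{\top}x_l)=\gamma_{l+1}=\gamma_k$.
\end{proof}

\subsection{Convergence analysis}

\begin{assumption}
\label{H2}
Problem~\eqref{eq:dual} has a feasible solution $y^*$ with $b^{\top}y^*=\theta^*$.
\end{assumption}

By conic duality, this holds if $\theta^*$ is finite and CP~\eqref{eq:CP} has a feasible point in $\interior\calK$.

\begin{theorem}
Suppose that Assumptions~\ref{H1} and~\ref{H2} hold, and let $0<\eps<\gamma_0-\theta^*$.
For all $k\ge T\bigl(\eps/\sqrt{1+\|y^*\|^2}\bigr)$, the point $y_k$ is defined and feasible for~\eqref{eq:dual}, and $b^{\top}y_k\le\theta^*+\eps$.
\end{theorem}

\begin{proof}
Put $q:=(1,-y^*)$.
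Then $q^{\top}\bar Az_k\le0$, because $z_k\in\calK$.
By Lemma~\ref{lem:basic}(iii) and Theorem~\ref{thm:main},
\[
\gamma_k-\theta^*\le q^{\top}w(\bar\gamma_k)\le q^{\top}\bigl(w(\bar\gamma_k)-\bar Az_k\bigr)\le\|q\|\,\xi_k\le\eps .
\]
In particular $\gamma_k<\gamma_0$, and Proposition~\ref{prop:dual} applies.
\end{proof}

\section{Cutting-plane algorithm with LP subproblems}
\label{sect:LP}

Proposition~\ref{prop:growth} allows us to replace Steps~1 and~2 by the step of Kelley's method:
\begin{equation}
\label{eq:LP}
\text{let $x_k$ be any maximizer of $c^{\top}x$ subject to $Ax=b$, $x\in\calK_{E_k}$.}
\end{equation}
The quantities $\gamma_k$, $\rho_k$ and $\xi_k$ are then not used.
All $x_k$ lie in the linear span of $\{x:Ax=b\}$, so we may take
\[
d_i:=\min\{n_i,\ n-\rank A+1\}
\]
in the algorithm and in~\eqref{eq:N}.

\begin{theorem}
\label{thm:LP}
Suppose that Assumption~\ref{H1} holds, that $z_0\in\interior\calK$ satisfies $Az_0=b$, and that the LP~\eqref{eq:LP} is bounded for $k=0$.
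Let $R'$ be the maximum of $\size(z)$ over the feasible points $z$ of CP~\eqref{eq:CP} with $c^{\top}z\ge c^{\top}z_0$.
Then every $z_k$ is strictly feasible, $c^{\top}z_k\le\theta^*\le c^{\top}x_k$, and
\[
\min_{j\le k}c^{\top}x_j-c^{\top}z_k\le2R'\,\bigl(c^{\top}x_0-c^{\top}z_0\bigr)\exp(-k/N).
\]
\end{theorem}

\begin{proof}
Every LP~\eqref{eq:LP} is a relaxation of CP~\eqref{eq:CP} and contains the initial cuts.
It therefore has an optimal solution, and $c^{\top}x_j\ge\theta^*\ge c^{\top}z_0$.
The point $z_k\in\interior\calK$ is a convex combination of $z_0,x_0,\dots,x_{k-1}$, so it is strictly feasible and $c^{\top}z_k\ge c^{\top}z_0$.
As for $R$, we have $1\le R'<\infty$.
Proposition~\ref{prop:growth} gives $1/\Lambda_k\le2R'\exp(-k/N)$.

Let $\theta_k:=\min_{j\le k}c^{\top}x_j$.
Since $z_0$ has weight $1/\Lambda_k$ in $z_k$,
\[
\theta_k-c^{\top}z_k\le\frac{\theta_k-c^{\top}z_0}{\Lambda_k}\le\frac{c^{\top}x_0-c^{\top}z_0}{\Lambda_k}.\qedhere
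\]
\end{proof}

Two cases are worth stating separately.
\begin{itemize}
\item For an SOC with $x_k^i\notin\calK_i$, the cut $v_1$ in~\eqref{eq:soc} is the tangent hyperplane at the point where the segment from $z_k^i$ to $x_k^i$ leaves the cone.
Theorem~\ref{thm:LP} is thus a polynomial bound for a short-step in-out version of Veinott's method, applied cone by cone.
As in~\cite{OT19}, the cut is also added for the blocks that are not violated.
\item For an SDP given by one linear matrix inequality of order $r$ in $d$ variables, we have $n-\rank A\le d$.
With all $r$ eigenvector cuts, $N=O(rd^{3/2})$.
The same bound holds with only the two cuts $v^{\pm}$, and purging then leaves $O(d)$ inequalities in each LP besides the initial ones.
\end{itemize}

\section{Conclusions}

For an SOCP with a nonempty compact optimal set, the ALPN method has a polynomial iteration bound once its cuts are normalized by a running average of the iterates.
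The same proof covers symmetric cones with eigenvector cuts and general cones with a given barrier.
It also covers the dual problem when the dual optimum is attained, and LP subproblems when a strictly feasible point is given.

Our steps are short and our constants are large.
We have made no numerical experiments and make no claim about practical speed.
Two questions remain open.
The first is whether a comparably simple rule achieves $N=O(n)$ for SOCP.
The second is whether the single cut~\eqref{eq:cut} suffices for symmetric cones of rank three or more.

\end{document}
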